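# Time-Reversal Algorithms for Optimizing Stable Semilinear Dynamics with a Fixed Number of Stored States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a large class of dynamic optimization problems can be solved to stationarity at optimal worst-case cost while only ten state vectors are stored. The sketched trust-region method of Muthukumar, Kouri, and Udell drives the gradient to zero along a subsequence, but it may need as much memory as the entire state trajectory. Checkpointing respects a fixed memory budget, but its overhead then grows as a power of the number $N$ of time steps. We avoid both costs when each time step is a known stable linear map plus a nonlinear term proportional to the step size, and the first derivatives of that term and of the objective satisfy boundedness and Lipschitz conditions. Our deterministic trust-region method stores ten state vectors and $O(\log\log N)$ control vectors. Its stationarity measure tends to zero along the whole sequence of iterates and falls below $\varepsilon$ within $O(N\varepsilon^{-2})$ time-step operations. No deterministic method that uses these operations has a better worst-case order, even with unlimited memory. Neither low rank nor invertibility of the dynamics is assumed, and a nonsmooth convex control penalty is allowed. We verify the assumptions, with mesh-independent constants, for linear parabolic control problems and for a class of dissipative semilinear equations.

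**Key words.** PDE-constrained optimization, adjoint equation, checkpointing, time reversal, inexact gradient, trust-region method, worst-case complexity

**AMS subject classifications.** 49M37, 65Y20, 90C30, 90C60, 93C20

## 1. Introduction

We study the memory and the work needed to find a stationary point of

$$
\begin{aligned}
&\text{minimize} && \sum_{n=1}^N f_n(u_{n-1},u_n,z_n)+\chi(z_1,\dots,z_N)\\
&\text{subject to} && c_n(u_{n-1},u_n,z_n)=0,\qquad n=1,\dots,N.
\end{aligned}\tag{1.1}
$$

The unknowns are the states $u_n\in\mathbb R^M$ and the controls $z_n\in\mathbb R^m$, and $u_0$ is given. The convex function $\chi$ may encode control bounds or a sparsity penalty, or it may be zero. When the constraint discretizes a partial differential equation (PDE), $M$ is usually far larger than $m$. The difficulty is that the states are produced in increasing order of $n$, while the adjoint equation consumes them in decreasing order. We measure work in *sweeps*, where a sweep is $N$ time-step operations.

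### 1.1. Storage and recomputation in earlier work

Our starting point is the work of Muthukumar, Kouri, and Udell [15], who treat $\chi=0$. They replace the state trajectory by a randomized sketch and raise its rank until a residual test is passed. Their main result [15, Theorem 4.7] states that, under regularity assumptions and for bounded iterates, the resulting trust-region method satisfies $\liminf_\ell\|\nabla F(Z^{(\ell)})\|=0$, where $F$ is the reduced objective. The theorem bounds neither the work nor the memory, and its authors point out that full rank may be needed.

Adaptive sketching has since been extended to nonsmooth objectives [3] and to semismooth Newton methods [2]. The convergence theory of the underlying inexact trust-region framework has also been strengthened [4, 5]. Other approaches compress by incremental proper orthogonal decomposition [13] or by dynamical low-rank approximation [7, 9]. In all these compression methods, the saving in memory depends on the state having accurate low-rank approximations. Proposition 6.1 gives a transport problem on which the test of [15] forces a sketch larger than the trajectory itself.

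Checkpointing needs no such structure. With a fixed number $k$ of checkpoints, however, the optimal schedule of Griewank and Walther [12] spends on the order of $N^{1/k}$ sweeps on each gradient.

A third option is to integrate the state equation backward. This can be done approximately for nonstiff equations [17], or exactly with specially designed reversible schemes [14]. Strong dissipation makes backward integration unstable. Yang et al. [18] therefore monitor the energy of an attenuating wave and fall back on checkpoints when necessary.

### 1.2. Approximate time reversal for dynamic optimization

We consider time steps of the form

$$u_n=A_nu_{n-1}+B_nz_n+h_n\psi_n(u_{n-1},z_n),$$

where the $h_n$ are normalized step sizes. The linear part is known and satisfies an energy inequality, and the first derivatives of $\psi_n$ and of the objective obey boundedness and Lipschitz conditions (Assumption A). The matrices $A_n$ may be singular and may vary arbitrarily with $n$.

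Our main result is Theorem 4.5. Under the hypotheses of [15, Theorem 4.7], our method reaches the conclusion of that theorem with ten stored states. Under Assumption A, the limit inferior becomes a limit, and an $\varepsilon$-stationary point is found in $O(\varepsilon^{-2})$ sweeps. The constant depends on the constants in the hypotheses but not otherwise on $M$, $m$, or $N$. This order is optimal among deterministic methods (Proposition 6.2). In the table below, the earlier gradient techniques are combined with the usual $O(\varepsilon^{-2})$ bound on the number of iterations.

| Gradient technique | Stored state vectors | Sweeps |
|---|---|---|
| Full storage | $N$ | $O(\varepsilon^{-2})$ |
| Checkpointing, $k$ fixed [12] | $k+O(1)$ | $O(N^{1/k}\varepsilon^{-2})$ |
| Adaptive sketching [3, 15] | up to order $\min\{M,N\}$ | $O(\varepsilon^{-2})$, plus $O(1)$ per rank increase |
| Theorem 4.5, under Assumption A | $10$ | $O(\varepsilon^{-2})$ |

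In exchange, our method stores $O(\log\log N)$ control vectors instead of $O(1)$.

The proof has two parts. First, we divide time into $O(\delta^{-2})$ blocks and use $A_n^*$ as a substitute for $A_n^{-1}$ within each block. The states of a block can then be read in forward order. The error is controlled by the energy dissipated in the block, and the total dissipation is bounded. This gives gradients with error $O(\delta)$ and, more importantly, gradient differences with error $O(\delta\|Z-Y\|)$. Checkpoints are needed only to reverse the order of the blocks, which costs $O(\delta^{-2/k})$ sweeps. Second, we update the gradient from a hierarchy of reference points, arranged so that accurate differences are rarely needed.

Several ingredients have precedents. Using an adjoint to undo propagation approximately is the principle of time-reversal acoustics [11]. Correcting a cheap model with an accurate gradient at a reference point is standard in model management [1]. Nested reference points with doubly exponential parameters come from the variance reduction method of Zhou, Xu, and Gu [19]; see also [16] for multilevel use of inexact gradients in convex optimization. Tying the trust-region radius to the stationarity measure follows [8, 10], and we treat $\chi$ as in [4]. To our knowledge, the blockwise adjoint, its error estimates, and the resulting joint bound on memory and work are new.

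The results are worst-case statements in exact arithmetic. The constants are not optimized, and we report no numerical experiments. We do not claim mesh-independent constants for the Navier–Stokes example of [15].

### 1.3. Outline

Section 2 fixes notation. Section 3 analyzes the blockwise approximation for a linear recursion. Section 4 applies it to (1.1) and proves the main theorem. Section 5 checks the assumptions for two classes of PDEs, and section 6 gives two worst-case examples.

## 2. Problem formulation

We equip $\mathbb R^M$ and $\mathbb R^m$ with arbitrary inner products, such as those given by mass matrices. The corresponding vector and operator norms are written $|\cdot|$, and adjoints are marked by $*$. Fix weights $h_n>0$ with $\sum_nh_n=1$. For a sequence $x=(x_1,\dots,x_N)$ of vectors or matrices, put

$$\|x\|_1=\sum_nh_n|x_n|,\qquad \|x\|=\Big(\sum_nh_n|x_n|^2\Big)^{1/2},\qquad \|x\|_\infty=\max_n|x_n|.$$

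Then $\|x\|_1\le\|x\|\le\|x\|_\infty$. A *state vector* is an element of $\mathbb R^M$. A *control vector* is an element $Z=(z_1,\dots,z_N)$ of $\mathfrak Z=\mathbb R^{mN}$. Gradients and proximal maps on $\mathfrak Z$ refer to the inner product $\langle Z,V\rangle=\sum_nh_n\langle z_n,v_n\rangle$.

### 2.1. Standing assumptions and the reduced objective

As in [15], we assume that $f_n$ and $c_n$ are continuously differentiable, that each $Z$ determines a unique trajectory $U(Z)=(u_1,\dots,u_N)$, and that the state Jacobian of the constraints is invertible there. By the implicit function theorem, $u_n=S_n(u_{n-1},z_n)$, where $S_n$ is continuously differentiable near each point of a trajectory. The function $\chi$ is proper, closed, and convex.

Given matrices $A_n$ and $B_n$, define $\psi_n$ and $\varphi_n$ by

$$S_n(u,z)=A_nu+B_nz+h_n\psi_n(u,z),\qquad f_n(u,S_n(u,z),z)=h_n\varphi_n(u,z).\tag{2.1}$$

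So far this is only notation. Problem (1.1) reduces to minimizing $F+\chi$, where $F(Z)=\sum_nh_n\varphi_n(u_{n-1},z_n)$. We measure stationarity by

$$\pi(Z,g)=\|\operatorname{prox}_\chi(Z-g)-Z\|,\qquad \bar\pi(Z)=\pi(Z,\nabla F(Z)).$$

If $\chi=0$, then $\bar\pi(Z)=\|\nabla F(Z)\|$. Since the proximal map is nonexpansive,

$$\bar\pi(Z)\le\pi(Z,g)+\|g-\nabla F(Z)\|.\tag{2.2}$$

A *time-step operation* is, for one index $n$, an evaluation of $S_n$, $\varphi_n$, or $\nabla\varphi_n$, or an application of $A_n$, $A_n^*$, $B_n^*$, or $\psi_n'(u,z)^*$ to a vector. Storage counts exclude the problem data and the workspace of a single operation.

### 2.2. Sensitivities and adjoints

Define the following functions of $Z$, with all derivatives evaluated at $(u_{n-1},z_n)$:

$$K_n=\partial_u\psi_n,\qquad E_n=\partial_z\psi_n,\qquad q_n=\nabla_u\varphi_n,\qquad p_n=\nabla_z\varphi_n.$$

The sensitivity $w=U'(Z)V$ solves

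$$w_0=0,\qquad w_n=A_nw_{n-1}+B_nv_n+h_n\xi_n,\tag{2.3}$$

with $\xi_n=K_nw_{n-1}+E_nv_n$. The chain rule gives

$$\langle\nabla F(Z),V\rangle=\sum_nh_n\big(\langle q_n,w_{n-1}\rangle+\langle p_n,v_n\rangle\big).\tag{2.4}$$

The adjoint solves

$$\lambda_N=0,\qquad \lambda_{n-1}=A_n^*\lambda_n+h_nr_n,\tag{2.5}$$

with $r_n=K_n^*\lambda_n+q_n$. Summation by parts yields

$$\nabla F(Z)_n=h_n^{-1}B_n^*\lambda_n+E_n^*\lambda_n+p_n.\tag{2.6}$$

## 3. Low-memory adjoint approximation

In this section $r$, $\xi$, and $V$ are arbitrary sequences. We approximate the solution of (2.5) by a procedure that reads long stretches of $r$ in increasing order.

**Definition 3.1.** The pairs $(A_n,B_n)$ are *$L$-stable* if, for all $n$, $w$, and $v$,

$$|A_nw+B_nv|^2\le\tfrac12|w|^2+\tfrac12|A_nw|^2+Lh_n|v|^2.\tag{3.1}$$

Taking $v=0$ shows that $|A_n|\le1$. If $B_n=0$, nothing more is required. The matrix $B_n$ is included to accommodate boundary controls.

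### 3.1. Blockwise reconstruction

Write $\Phi(n,j)=A_n\cdots A_{j+1}$ for $n>j$, and let $\Phi(j,j)$ be the identity. Let $\mathcal P$ be a partition of $\{1,\dots,N\}$ into *blocks* $I=(a,b]=\{a+1,\dots,b\}$. A block is *long* if it has at least two elements.

We define vectors $\hat\lambda$ at the block endpoints, and two sequences $\mu$ and $\nu$ that both approximate $\lambda$. Set $\hat\lambda_N=0$ and treat the blocks from last to first. If $I=\{b\}$, set

$$\mu_b=\nu_b=\hat\lambda_b,\qquad\hat\lambda_{b-1}=A_b^*\hat\lambda_b+h_br_b.\tag{3.2}$$

If $I=(a,b]$ is long, set, for $n\in I$,

$$
\begin{aligned}
\mu_n&=\Phi(n,a)\Phi(b,a)^*\hat\lambda_b, &\qquad \sigma&=\sum_{j\in I}h_j\Phi(b,j-1)r_j,\\
\nu_n&=\Phi(b,n)^*(\hat\lambda_b+\sigma), & \hat\lambda_a&=\Phi(b,a)^*(\hat\lambda_b+\sigma).
\end{aligned}\tag{3.3}
$$

All these quantities are linear in $r$. On the block $(a,b]$, the vector $\mu_n$ depends only on the $r_j$ with $j>b$. Once $\Phi(b,a)^*\hat\lambda_b$ is known, both $\mu_n$ and $\sigma$ can be generated forward in time.

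### 3.2. Motivation and error analysis

If every $A_n$ is an isometry, then $\hat\lambda=\lambda$ at the block endpoints. For a general contraction, applying the adjoint restores a vector up to the energy that was lost.

**Lemma 3.2.** *If $|T|\le1$, then $|T^*Tx-x|^2\le|x|^2-|Tx|^2$.*

*Proof.* The left side equals $|T^*Tx|^2-2|Tx|^2+|x|^2$, and $|T^*Tx|\le|Tx|$. ∎

A single block may lose all of its energy. The next two lemmas show that the sum of the losses is bounded independently of the partition.

**Lemma 3.3.** *Let $|T_i|\le1$, $x_0=0$, and $|x_i-T_ix_{i-1}|\le e_i$ for $i=1,\dots,P$. Put $s_i=e_1+\dots+e_i$, with $s_0=0$. Then $|x_i|\le s_i$ and*

$$\sum_{i=1}^P\big(|x_{i-1}|^2-|T_ix_{i-1}|^2\big)\le s_P^2.$$

*Proof.* The first claim follows by induction. It implies

$$|x_i|^2\le|T_ix_{i-1}|^2+2s_{i-1}e_i+e_i^2=|T_ix_{i-1}|^2+s_i^2-s_{i-1}^2.$$

Thus the $i$th summand is at most $|x_{i-1}|^2-|x_i|^2+s_i^2-s_{i-1}^2$, and these bounds telescope. ∎

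For $I=(a,b]$, define the seminorms $d_n$ and $d_I$ by

$$d_n(x)^2=|x|^2-|A_nx|^2,\qquad d_I(x)^2=|x|^2-|\Phi(b,a)x|^2=\sum_{n\in I}d_n\big(\Phi(n-1,a)x\big)^2.$$

For sequences, we abbreviate

$$\|x\|_{1,I}=\sum_{n\in I}h_n|x_n|,\qquad \|x\|_I^2=\sum_{n\in I}h_n|x_n|^2,\qquad [x]=\Big(\sum_{I\text{ long}}\|x\|_{1,I}^2\Big)^{1/2}.$$

**Lemma 3.4.** *Let $(A_n,B_n)$ be $L$-stable, and let $w$ solve (2.3). For $0\le a\le n\le N$,*

$$|w_n-\Phi(n,a)w_a|\le\|\xi\|_{1,(a,n]}+\sqrt L\,\|V\|_{(a,n]}.\tag{3.4}$$

*Moreover,*

$$\Big(\sum_{I=(a,b]\in\mathcal P}d_I(w_a)^2\Big)^{1/2}\le\|\xi\|_1+3\sqrt L\,\|V\|.\tag{3.5}$$

*Proof.* Let $y^a_a=0$ and $y^a_n=A_ny^a_{n-1}+B_nv_n$ for $n>a$. The right side of (3.1) equals $|w|^2-\frac12d_n(w)^2+Lh_n|v|^2$. Summing over time therefore gives

$$|y_n^a|^2+\tfrac12\sum_{j=a+1}^nd_j(y^a_{j-1})^2\le L\|V\|_{(a,n]}^2.\tag{3.6}$$

Since $w_n-\Phi(n,a)w_a=y_n^a+\sum_{j=a+1}^nh_j\Phi(n,j)\xi_j$, we obtain (3.4).

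The left side of (3.5) is a seminorm of $(\xi,V)$, so it suffices to treat the cases $V=0$ and $\xi=0$. If $V=0$, apply Lemma 3.3 to the values of $w$ at the block endpoints, using (3.4). If $\xi=0$, then $w=y^0$ and $\Phi(n-1,a)w_a=y^0_{n-1}-y^a_{n-1}$. By the triangle inequality, the left side of (3.5) is at most

$$\Big(\sum_{n=1}^Nd_n(y^0_{n-1})^2\Big)^{1/2}+\Big(\sum_{I=(a,b]}\sum_{n\in I}d_n(y^a_{n-1})^2\Big)^{1/2}.$$

By (3.6), each term is at most $\sqrt{2L}\,\|V\|$, and $2\sqrt2<3$. ∎

We measure the approximation error by testing against solutions $w$ of (2.3):

$$\mathcal E(r;\xi,V)=\sum_{n=1}^N\Big(h_n\langle\mu_n,\xi_n\rangle+\langle\nu_n,B_nv_n\rangle-h_n\langle r_n,w_{n-1}\rangle\Big).\tag{3.7}$$

This expression is linear in $r$ and linear in the pair $(\xi,V)$. It would vanish if $\mu$ and $\nu$ were replaced by $\lambda$.

**Theorem 3.5 (duality error).** *If $(A_n,B_n)$ is $L$-stable, then for every partition,*

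$$|\mu_n|\le\sum_{j>n}h_j|r_j|\tag{3.8}$$

*and*

$$|\mathcal E(r;\xi,V)|\le\|r\|_1\,[\xi]+[r]\,\big(2\|\xi\|_1+5\sqrt L\,\|V\|\big).\tag{3.9}$$

*Proof.* Every block satisfies $|\hat\lambda_a-\Phi(b,a)^*\hat\lambda_b|\le\|r\|_{1,I}$. Lemma 3.3, applied from the last block to the first, gives $|\hat\lambda_b|\le\sum_{j>b}h_j|r_j|$, which implies (3.8). It also gives

$$\sum_{I=(a,b]}\big(|\hat\lambda_b|^2-|\Phi(b,a)^*\hat\lambda_b|^2\big)\le\|r\|_1^2.\tag{3.10}$$

Let $\mathcal E_I$ be the contribution of the block $I=(a,b]$ to (3.7). For a singleton, (2.3) and (3.2) give $\mathcal E_I=\langle\hat\lambda_b,w_b\rangle-\langle\hat\lambda_a,w_a\rangle$. For a long block, put

$$\tilde w=\Phi(b,a)w_a+\sum_{n\in I}\Phi(b,n)B_nv_n=w_b-\sum_{n\in I}h_n\Phi(b,n)\xi_n.$$

By (3.3), $\langle\hat\lambda_a,w_a\rangle+\sum_{n\in I}\langle\nu_n,B_nv_n\rangle=\langle\hat\lambda_b+\sigma,\tilde w\rangle$. Consequently,

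$$\mathcal E_I=\langle\hat\lambda_b,w_b\rangle-\langle\hat\lambda_a,w_a\rangle+\sum_{n\in I}h_n\big(\langle\alpha_n,\xi_n\rangle+\langle r_n,\beta_n\rangle\big),$$

where

$$\alpha_n=\mu_n-\Phi(b,n)^*\hat\lambda_b,\qquad\beta_n=\Phi(b,n-1)^*\tilde w-w_{n-1}.$$

The endpoint terms sum to zero over $\mathcal P$, because $\hat\lambda_N=0$ and $w_0=0$. The Cauchy–Schwarz inequality then gives

$$|\mathcal E|\le[\xi]\Big(\sum_{I\text{ long}}\max_{n\in I}|\alpha_n|^2\Big)^{1/2}+[r]\Big(\sum_{I\text{ long}}\max_{n\in I}|\beta_n|^2\Big)^{1/2}.\tag{3.11}$$

To bound $\alpha_n$, apply Lemma 3.2 with $T=\Phi(n,a)^*$ and $x=\Phi(b,n)^*\hat\lambda_b$. This gives $|\alpha_n|^2\le|\hat\lambda_b|^2-|\Phi(b,a)^*\hat\lambda_b|^2$. By (3.10), the first square root in (3.11) is at most $\|r\|_1$.

To bound $\beta_n$, take $T=\Phi(b,n-1)$ and $x=\Phi(n-1,a)w_a$, and write

$$\beta_n=(T^*Tx-x)+T^*(\tilde w-Tx)-(w_{n-1}-x).$$

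Here $\tilde w-Tx=y_b^a$. Applying Lemma 3.2, (3.6), and (3.4) to the three terms gives

$$|\beta_n|\le d_I(w_a)+2\sqrt L\,\|V\|_I+\|\xi\|_{1,I}.$$

By (3.5), the second square root in (3.11) is at most $2\|\xi\|_1+5\sqrt L\,\|V\|$. ∎

## 4. Time reversal for dynamic optimization

We now apply section 3 to the nonlinear problem. Subsection 4.1 defines the approximate gradient and bounds its cost. Subsection 4.2 states the regularity conditions, under which subsection 4.3 bounds the error for a given partition. Subsection 4.4 selects partitions adaptively within a trust-region method.

### 4.1. Computing approximate gradients from few stored states

In (3.2) and (3.3), take

$$r_n=K_n^*\mu_n+q_n.\tag{4.1}$$

This definition is not circular, since $\mu$ on a block depends only on $r$ on later blocks. By analogy with (2.6), define

$$G_{\mathcal P}(Z)_n=h_n^{-1}B_n^*\nu_n+E_n^*\mu_n+p_n.\tag{4.2}$$

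If all blocks are singletons, then $G_{\mathcal P}=\nabla F$. Algorithm 4.1 evaluates (4.2). In it, $K_n,E_n,q_n,p_n$ are evaluated at $(u,z_n)$ while $u$ holds $u_{n-1}$.

**Algorithm 4.1.** Blockwise gradient $G=G_{\mathcal P}(Z)$.

Set $\lambda\leftarrow0$. For each block $(a,b]$, from last to first:

1. Recompute $u\leftarrow u_a$ from checkpoints.
2. If $b=a+1$, set $G_b\leftarrow h_b^{-1}B_b^*\lambda+E_b^*\lambda+p_b$ and $\lambda\leftarrow A_b^*\lambda+h_b(K_b^*\lambda+q_b)$, and skip steps 3–5.
3. Set $\mu\leftarrow\lambda$ and $\sigma\leftarrow0$. For $n=b,\dots,a+1$, set $\mu\leftarrow A_n^*\mu$.
4. For $n=a+1,\dots,b$, set in turn
$$\mu\leftarrow A_n\mu,\quad G_n\leftarrow E_n^*\mu+p_n,\quad\sigma\leftarrow A_n\big(\sigma+h_n(K_n^*\mu+q_n)\big),\quad u\leftarrow S_n(u,z_n).$$
5. Set $\lambda\leftarrow\lambda+\sigma$. For $n=b,\dots,a+1$, set $G_n\leftarrow G_n+h_n^{-1}B_n^*\lambda$ and then $\lambda\leftarrow A_n^*\lambda$.

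**Lemma 4.1.** *Let $k\ge1$ be an integer, and let $\mathcal P$ have $P$ blocks. Algorithm 4.1 can be run with $k+5$ state vectors in $O(kP^{1/k})$ sweeps.*

*Proof.* Steps 2–5 cost $O(1)$ sweeps in total and use the four vectors $u,\lambda,\mu,\sigma$. For step 1 we use standard nested checkpointing. Let $P_0=\lceil P^{1/k}\rceil$, and consider a run of at most $P_0^i$ consecutive blocks whose initial state is stored. We claim that the initial states of its blocks can be produced in reverse order with $i$ further vectors, executing each time step at most $i(P_0-1)$ times.

The claim is trivial for $i=0$. For $i\ge1$, split the run into at most $P_0$ runs of at most $P_0^{i-1}$ blocks. For each of these, from last to first, advance a copy of the stored state to its beginning and apply the induction hypothesis. These advances execute each step at most $P_0-1$ times, which proves the claim. Now take $i=k$, with $u_0$ as the stored state. ∎

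Partitions are built greedily. Let $\delta\in(0,1]$, and let $\omega_n>0$ be weights with $\sum_n\omega_n\le2$. Start a block at the first unassigned index, and append indices as long as the total weight of the block remains at most $\delta^2$. Call the resulting partition $\mathcal P(\omega,\delta)$. Each long block has weight at most $\delta^2$. Any two consecutive blocks together have weight greater than $\delta^2$, so

$$P\le\min\{N,5\delta^{-2}\}.\tag{4.3}$$

### 4.2. Regularity conditions

Put $\operatorname{dist}(Z,Y)=\|Z-Y\|+\|U(Z)-U(Y)\|_\infty$.

**Assumption A.** There are a convex set $\mathfrak Z_0\subseteq\mathfrak Z$ and a constant $L\ge1$ such that the following hold for all $Z,Y\in\mathfrak Z_0$.

1. The pairs $(A_n,B_n)$ are $L$-stable.
2. $\|K(Z)\|\le L$, $\|q(Z)\|\le L$, and $\|E(Z)\|_\infty\le L$.
3. Each of $\|K(Z)-K(Y)\|$, $\|q(Z)-q(Y)\|$, and $\|p(Z)-p(Y)\|$ is at most $L\operatorname{dist}(Z,Y)$.
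4. $|E_n(Z)-E_n(Y)|\le L\big(\operatorname{dist}(Z,Y)+|z_n-y_n|\big)$ for all $n$.

*Remark 4.2.* Unlike [15, Assumption 1], Assumption A requires Lipschitz dependence on the control as well as on the state. For a single problem this is mild. If $f_n$ and $c_n$ have locally Lipschitz derivatives, then $K,E,q,p$ are locally Lipschitz in $Z$. By compactness, the assumption then holds on every bounded convex set, with $A_n=0$, $B_n=0$, and some $L$. Its real content is that a good splitting (2.1) can make $L$ independent of the discretization, as section 5 shows.

### 4.3. Fixed partitions

For $Z\ne Y$, define the weights

$$\omega_n(Z,Y)=h_n\Big(1+\frac{|z_n-y_n|^2}{\|Z-Y\|^2}\Big),$$

which sum to $2$. They shorten the blocks where the two controls differ most.

**Proposition 4.3.** *Under Assumption A there is a constant $C_1$, depending only on $L$, such that the following hold for all $Z,Y\in\mathfrak Z_0$ and $\delta\in(0,1]$.*

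(a) *If $\mathcal P=\mathcal P(h,\delta)$, then $\|G_{\mathcal P}(Z)-\nabla F(Z)\|\le C_1\delta$.*

(b) *If $Z\neq Y$ and $\mathcal P=\mathcal P(\omega(Z,Y),\delta)$, then*

$$\big\|G_{\mathcal P}(Z)-G_{\mathcal P}(Y)-\big(\nabla F(Z)-\nabla F(Y)\big)\big\|\le C_1\delta\,\|Z-Y\|.$$

(c) $\|\nabla F(Z)-\nabla F(Y)\|\le C_1\|Z-Y\|$.

*Proof.* Constants $C$ depend only on $L$. In both partitions, every long block has $\sum_{n\in I}h_n\le\delta^2$. The Cauchy–Schwarz inequality therefore gives

$$[x]\le\delta\|x\|\quad\text{for every sequence }x.\tag{4.4}$$

Fix a direction $V$, let $w=U'(Z)V$, and put $\xi_n=K_nw_{n-1}+E_nv_n$. By (4.1),

$$\langle\mu_n,E_nv_n\rangle-\langle q_n,w_{n-1}\rangle=\langle\mu_n,\xi_n\rangle-\langle r_n,w_{n-1}\rangle.$$

Together with (2.4) and (4.2), this gives the identity

$$\langle G_{\mathcal P}(Z)-\nabla F(Z),V\rangle=\mathcal E(r;\xi,V).\tag{4.5}$$

*Step 1: bounds at one control.* By (3.4), (3.8), and condition 2,

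$$|w_n|\le(\sqrt L+L)\|V\|+\sum_{j\le n}h_j|K_j||w_{j-1}|,\qquad|\mu_n|\le L+\sum_{j>n}h_j|K_j||\mu_j|.$$

Since $\|K\|_1\le L$, the discrete Gronwall inequality bounds $w$ and $\mu$. Condition 2 then bounds $\xi$ and $r$:

$$\|w\|_\infty+\|\xi\|\le C\|V\|,\qquad\|\mu\|_\infty+\|r\|\le C.\tag{4.6}$$

Part (a) follows from (3.9) and (4.4)–(4.6).

*Step 2: differences of adjoints.* Let $Z\ne Y$, put $\rho=\|Z-Y\|$, and use the partition in (b). Integrating the bound on $\|w\|_\infty$ along the segment from $Y$ to $Z$ gives $\operatorname{dist}(Z,Y)\le C\rho$. Mark quantities at $Y$ with a prime, keeping the same partition and the same direction $V$. Then

$$r_n-r_n'=K_n^*(\mu_n-\mu_n')+(K_n-K_n')^*\mu_n'+q_n-q_n'.$$

The linear map $r\mapsto\mu$ of section 3 is the same for both controls, so (3.8) applies to the differences. With condition 3 and (4.6), it gives

$$|\mu_n-\mu_n'|\le C\rho+\sum_{j>n}h_j|K_j||\mu_j-\mu_j'|.$$

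By Gronwall's inequality, $\|\mu-\mu'\|_\infty\le C\rho$, and hence

$$\|r-r'\|\le C\rho.\tag{4.7}$$

*Step 3: differences of sensitivities.* Write $\xi-\xi'=x+e$, where

$$x_n=K_n(w_{n-1}-w_{n-1}')+(K_n-K_n')w_{n-1}',\qquad e_n=(E_n-E_n')v_n.$$

Condition 4 gives $h_n|E_n-E_n'|^2\le C\rho^2\omega_n$. On each block we therefore have

$$\|e\|_{1,I}\le C\rho\Big(\sum_{n\in I}\omega_n\Big)^{1/2}\|V\|_I.$$

It follows that $\|e\|_1\le C\rho\|V\|$ and $[e]\le C\delta\rho\|V\|$.

The difference $w-w'$ solves (2.3) with data $(\xi-\xi',0)$. Thus (3.4) gives

$$|w_n-w_n'|\le C\rho\|V\|+\sum_{j\le n}h_j|K_j||w_{j-1}-w'_{j-1}|.$$

Gronwall's inequality yields $\|w-w'\|_\infty\le C\rho\|V\|$, so $\|x\|\le C\rho\|V\|$. Using (4.4) for $x$, we obtain

$$\|\xi-\xi'\|_1\le C\rho\|V\|,\qquad[\xi-\xi']\le C\delta\rho\|V\|.\tag{4.8}$$

*Step 4: conclusion.* By (4.5), the inner product of $V$ with the error in (b) is

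$$\mathcal E(r;\xi,V)-\mathcal E(r';\xi',V)=\mathcal E(r-r';\xi,V)+\mathcal E(r';\xi-\xi',0).$$

By (3.9), (4.4), and (4.6)–(4.8), each term on the right is at most $C\delta\rho\|V\|$ in absolute value. This proves (b). Finally, (2.4) gives

$$|\langle\nabla F(Z)-\nabla F(Y),V\rangle|\le\|q-q'\|\|w\|_\infty+\|q'\|\|w-w'\|_\infty+\|p-p'\|\|V\|\le C\rho\|V\|,$$

which proves (c). ∎

### 4.4. Adaptive partitions

From now on, fix an integer $k\ge5$. By Proposition 4.3(a) and Lemma 4.1, a gradient with error $O(t)$ costs $O(kt^{-2/k})$ sweeps. This is independent of $N$, but it grows as $t\to0$. Part (b) removes the growth in an amortized sense: after a step of length $O(t)$, a bounded number of blocks gives the change in the gradient to accuracy $O(t)$. It remains to keep these errors from accumulating.

#### 4.4.1. Choosing the reference points

Let $R_j=2^{2^j}$, and let $J$ be the least positive integer with $R_J\ge N^{1/k}$. Then $J=O(\log\log N)$, and $J\le3$ whenever $N\le10^{12}$. Algorithm 4.2 maintains reference controls $Y^1,\dots,Y^J$ and approximate gradients $g^1,\dots,g^J$ at those controls.

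**Algorithm 4.2.** Gradient tracking with tolerance $t\in(0,1]$.

Reset$(Z,t)$:

1. Compute $g\leftarrow G_{\mathcal P}(Z)$ with $\mathcal P=\mathcal P(h,t)$.
2. Set $(Y^i,g^i)\leftarrow(Z,g)$ for all $i\le J$, and return $g$.

Update$(Z,t)$:

1. Let $j$ be the least index in $\{1,\dots,J\}$ with $\|Z-Y^j\|\le R_jt$. If there is none, put $j=J+1$ and return Reset$(Z,t)$.
2. If $Z=Y^j$, set $g\leftarrow g^j$. Otherwise set
$$g\leftarrow g^j+G_{\mathcal P}(Z)-G_{\mathcal P}(Y^j),\qquad\mathcal P=\mathcal P\big(\omega(Z,Y^j),\,2^{-j}/R_j\big).$$
3. Set $(Y^i,g^i)\leftarrow(Z,g)$ for all $i<j$, and return $g$.

We call $j$ the *level* of the update.

**Lemma 4.4.** *Suppose that* Reset$(Z^0,t)$ *is followed by* Update$(Z^i,t)$ *for $i=1,\dots,Q$. Let $\Lambda=\sum_{i=1}^Q\|Z^i-Z^{i-1}\|$.*

(a) *If Assumption A holds and every $Z^i$ lies in $\mathfrak Z_0$, then the vector $g$ returned at $Z^i$ satisfies $\|g-\nabla F(Z^i)\|\le2C_1t$.*

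(b) *The total cost is $O\big(k(t^{-2/k}+Q+\Lambda/t)\big)$ sweeps, with an absolute constant.*

*Proof.* (a) We show that, after every call,

$$\|g^i-\nabla F(Y^i)\|\le C_1t(1+2^{-i}),\qquad i=1,\dots,J.$$

A reset returns a vector with error at most $C_1t$, by Proposition 4.3(a), and so establishes these bounds. By Proposition 4.3(b), an update of level $j\le J$ returns a vector with error at most

$$C_1t(1+2^{-j})+C_1\frac{2^{-j}}{R_j}R_jt=C_1t\big(1+2^{-(j-1)}\big)\le2C_1t.$$

This vector is stored only at indices $i\le j-1$, so the bounds persist.

(b) We use Lemma 4.1 and (4.3). The initial reset costs $O(kt^{-2/k})$ sweeps, and an update of level $1$ costs $O(k)$. For $2\le j\le J$, an update of level $j$ uses at most $5\cdot4^jR_j^2=5\cdot4^jR_{j-1}^4$ blocks. Since $k\ge5$, it costs $O(k4^{j/5}R_{j-1}^{4/5})$ sweeps. An update of level $J+1$ uses at most $N$ blocks and so costs $O(kR_J)$ sweeps.

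Fix $j\in\{2,\dots,J+1\}$. The updates of level at least $j$ are exactly those that overwrite $Y^{j-1}$. Each occurs at distance greater than $R_{j-1}t$ from the previous value of $Y^{j-1}$. Their number is therefore at most $\Lambda/(R_{j-1}t)$. Hence the updates of level at least $2$ cost, in total, at most a constant times

$$\frac{k\Lambda}{t}\Big(1+\sum_{j\ge2}4^{j/5}R_{j-1}^{-1/5}\Big)$$

sweeps. The series converges. ∎

#### 4.4.2. The trust-region algorithm

At a control $Z$ with approximate gradient $g$, choose a self-adjoint model Hessian $H$ of norm at most $\kappa_H$. The predicted and actual reductions for a step $s$ are

$$
\begin{aligned}
\mathrm{pred}&=-\langle g,s\rangle-\tfrac12\langle Hs,s\rangle+\chi(Z)-\chi(Z+s),\\
\mathrm{ared}&=(F+\chi)(Z)-(F+\chi)(Z+s).
\end{aligned}
$$

Write $\pi=\pi(Z,g)$. The radius has the form $\Delta=\theta\pi$. For a fixed $\kappa_{\rm fcd}\in(0,\frac12]$, the step must satisfy

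$$\|s\|\le\Delta,\qquad\mathrm{pred}\ge\kappa_{\rm fcd}\,\pi\min\Big\{\Delta,\frac{\pi}{1+\kappa_H}\Big\}.\tag{4.9}$$

Such a step is easy to find. The optimality condition for $\bar s=\operatorname{prox}_\chi(Z-g)-Z$ gives

$$\langle g,\bar s\rangle+\chi(Z+\bar s)-\chi(Z)\le-\pi^2.\tag{4.10}$$

By convexity of $\chi$, the step $s=\min\{\theta,(1+\kappa_H)^{-1}\}\,\bar s$ satisfies (4.9). It requires no time-step operations, and $H=0$ is allowed. If a more elaborate model is used, its own storage and work must be added to the counts below. We do not count the cost of evaluating $\chi$ and its proximal map.

**Algorithm 4.3.** Trust-region method with a fixed number of stored states.

*Input:* $Z\in\operatorname{dom}\chi$, parameters $\eta,\gamma\in(0,1)$, and $\theta_0>0$.

Set $t\leftarrow1$, $\theta\leftarrow\theta_0$, and $g\leftarrow$ Reset$(Z,t)$, and evaluate $F(Z)$. For $\ell=0,1,2,\dots$:

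1. Set $\Delta\leftarrow\theta\,\pi(Z,g)$.
2. (*Refinement.*) If $\Delta<t$, set $t\leftarrow t/2$, $\theta\leftarrow\theta_0$, and $g\leftarrow$ Reset$(Z,t)$, and go to the next iteration.
3. Compute $s$ satisfying (4.9), and evaluate $F(Z+s)$ by a forward solve.
4. (*Acceptance.*) If $\mathrm{ared}\ge\eta\,\mathrm{pred}$, set $Z\leftarrow Z+s$ and $g\leftarrow$ Update$(Z,t)$, and replace $\theta$ by any number in $[\theta,\theta_0]$.
5. (*Rejection.*) Otherwise set $\theta\leftarrow\gamma\theta$.

Let $Z^{(\ell)}$ and $g^{(\ell)}$ denote the values at the start of iteration $\ell$. The algorithm does not need to know $L$.

**Theorem 4.5 (convergence, storage, and work).** *Let $k\ge5$, and suppose that*

$$D=(F+\chi)(Z^{(0)})-\inf(F+\chi)<\infty.$$

*Suppose that $\nabla F$ is Lipschitz with constant $L_F$ on every segment joining an iterate to its trial point. Algorithm 4.3 stores at most $k+5$ state vectors and $2J+O(1)$ control vectors, and each iteration costs $O(kN^{1/k})$ sweeps. Moreover:*

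(i) *Without further assumptions,*

$$\liminf_{\ell\to\infty}\pi(Z^{(\ell)},g^{(\ell)})=\liminf_{\ell\to\infty}\bar\pi(Z^{(\ell)})=0.$$

(ii) *Suppose in addition that Assumption A holds and that the iterates lie in $\mathfrak Z_0$. Then*

$$\sum_{\ell\ge0}\bar\pi(Z^{(\ell)})^2\le C(1+D),\qquad\text{and in particular}\qquad\lim_{\ell\to\infty}\bar\pi(Z^{(\ell)})=0.$$

*For every $\varepsilon\in(0,1]$, an iterate with $\bar\pi(Z^{(\ell)})\le\varepsilon$ is produced after at most*

$$C\big(D\varepsilon^{-2}+\varepsilon^{-2/k}\big)$$

*sweeps in total. The constant $C$ depends only on $L$, $L_F$, $k$, $\eta$, $\gamma$, $\theta_0$, $\kappa_H$, and $\kappa_{\rm fcd}$.*

*Proof.* The bounds on storage and on the cost of one iteration follow from Lemma 4.1. Indeed, an iteration performs at most one forward solve and at most two evaluations of Algorithm 4.1, one after the other. A partition occupies $O(N)$ numbers.

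We first record two facts about iterations that reach step 3. In such an iteration, $0<t\le\Delta=\theta\pi\le\theta_0\pi$. Hence (4.9) gives

$$\mathrm{pred}\ge c_1\pi\Delta,\qquad c_1=\kappa_{\rm fcd}\min\Big\{1,\frac1{(1+\kappa_H)\theta_0}\Big\}.\tag{4.11}$$

Next, suppose that $\|g-\nabla F(Z)\|\le C_0t$ for some $C_0\ge0$, and put $c_2=C_0+1+(L_F+\kappa_H)/2$. Then

$$\mathrm{pred}-\mathrm{ared}\le c_2\Delta^2\le\frac{c_2\theta}{c_1}\,\mathrm{pred}.$$

The step is therefore accepted if $\theta\le(1-\eta)c_1/c_2$. Consequently, a rejection with such a gradient leaves

$$\theta\ge\theta_{\min}(C_0):=\min\{\theta_0,\ \gamma(1-\eta)c_1/c_2\}.\tag{4.12}$$

*Proof of* (i). Every run of consecutive rejections is finite, because $\Delta$ decreases geometrically while $t$ stays fixed. Suppose there were only finitely many refinements. Then $t$ would eventually be constant, and there would be infinitely many acceptances. By (4.11), each would reduce the objective by at least $\eta c_1t^2/\theta_0$, contradicting $D<\infty$. So there are infinitely many refinements, and $t\to0$.

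Consider a refinement after which $t^2<\min_nh_n$. All blocks of $\mathcal P(h,t)$ are then singletons, so $g=\nabla F(Z)$ and $\pi=\bar\pi(Z)$. Also $\theta=\theta_0$. The rejections that immediately follow, if any, leave $Z$, $g$, and $t$ unchanged, and they keep $\theta\ge\theta_{\min}(0)$. The first subsequent iteration that is not a rejection is one of the following:

- an acceptance, with $\mathrm{ared}\ge\eta c_1\theta_{\min}(0)\,\bar\pi(Z)^2$;
- a refinement, with $\theta_{\min}(0)\,\bar\pi(Z)<t$.

The accepted reductions are summable and $t\to0$. Hence $\pi=\bar\pi(Z)\to0$ along the iterations that immediately follow refinements.

*Proof of* (ii). Below, $c$ and $C$ are positive constants with the dependence stated in the theorem. By Lemma 4.4(a), every gradient has error at most $C_0t$, where $C_0=2C_1$. By (4.12), $\theta\ge\theta_{\min}:=\theta_{\min}(C_0)$ throughout. In particular, every run of rejections has length at most $\log_{1/\gamma}(\theta_0/\theta_{\min})$.

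By (2.2), $\bar\pi(Z)\le\pi+C_0t$. At an acceptance, $t\le\theta_0\pi$, so $\bar\pi(Z)\le(1+C_0\theta_0)\pi$. Using (4.11) with $\Delta\ge\|s\|$ and $\Delta\ge\theta_{\min}\pi$, we obtain

$$\mathrm{ared}\ge c\,\bar\pi(Z)\|s\|,\qquad\mathrm{ared}\ge c\,\bar\pi(Z)^2.\tag{4.13}$$

At a refinement, $\pi<t/\theta_{\min}$ before $t$ is halved, so

$$\bar\pi(Z)\le Ct.\tag{4.14}$$

Thus the sum of $\bar\pi(Z^{(\ell)})^2$ is at most $CD$ over acceptances and at most $C\sum_{i\ge0}4^{-i}$ over refinements. Each run of rejections has bounded length and is followed by an acceptance or a refinement at the same control. This proves the first claim.

Let $\ell_\varepsilon$ be the first index with $\bar\pi(Z^{(\ell_\varepsilon)})\le\varepsilon$. Consider the initialization and the iterations $\ell<\ell_\varepsilon$. By (4.13), the number $Q$ of accepted steps and their total length $\Lambda$ satisfy

$$Q\le CD\varepsilon^{-2},\qquad\Lambda\le CD\varepsilon^{-1}.$$

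By (4.14), the tolerances used are $1,\frac12,\dots,t_*$ with $t_*\ge c\varepsilon$. The sum of $t^{-2/k}$ over these tolerances is at most $C\varepsilon^{-2/k}$. Each term is at least $1$, so this also bounds the number of refinements. Therefore $\ell_\varepsilon\le C(D\varepsilon^{-2}+\varepsilon^{-2/k})$, which accounts for the evaluations of $F$.

Finally, apply Lemma 4.4(b) once for each tolerance. All gradient computations together cost at most

$$C\big(\varepsilon^{-2/k}+Q+\Lambda/t_*\big)\le C\big(D\varepsilon^{-2}+\varepsilon^{-2/k}\big)$$

sweeps. ∎

The choice $k=5$ gives the ten state vectors announced in the introduction. If the trial points also lie in $\mathfrak Z_0$, then Proposition 4.3(c) allows $L_F=C_1$.

*Remark 4.6.* Part (i) applies under the hypotheses of [15, Theorem 4.7], with any choice of $A_n$ and $B_n$. Under those hypotheses, $\chi=0$, $F$ is bounded below, $\nabla^2F$ is bounded on bounded sets, and the iterates are bounded. Each $g^{(\ell)}$ is a signed sum of at most $2J+1$ values of maps $G_{\mathcal P}$ at iterates. These maps are continuous and finite in number. Hence the $g^{(\ell)}$ are bounded, so are the trial points, and a constant $L_F$ exists.

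## 5. Optimal control of evolution equations

We now verify the hypotheses of Theorem 4.5(ii), including those on the iterates, for two classes of problems. Let $T$ be the time horizon, so that the step sizes are $\tau_n=Th_n$. We assume $\chi\ge0$ and let $F_0$ be an upper bound for $(F+\chi)(Z^{(0)})$. In both classes $F\ge0$. Since the algorithm never increases $F+\chi$, we have $D\le F_0$, and every iterate satisfies $F(Z)\le F_0$ and $\chi(Z)\le F_0$.

### 5.1. Linear parabolic equations

This is the class treated in [15, section 5]. Let $X$ be a Hilbert space continuously embedded in $L^2(\Omega)$. The control acts on a set $\Gamma$, which may lie in $\Omega$ or on its boundary. Suppose that the bilinear forms $\mathfrak a_n$ and the control term satisfy

$$|\mathfrak a_n(x,y)|\le c_+|x|_X|y|_X,\qquad\mathfrak a_n(x,x)\ge c_-|x|_X^2,\qquad|(z,x)_\Gamma|\le c_\Gamma|z||x|_X,$$

with $c_->0$. States lie in a finite-dimensional subspace $X_M\subset X$, equipped with the $L^2(\Omega)$ inner product. Controls lie in a finite-dimensional subspace of $L^2(\Gamma)$. Given loads $b_n\in X^*$, targets $\bar u_n\in X_M$, and $\alpha>0$, the implicit Euler discretization is

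$$\langle u_n-u_{n-1},\zeta\rangle+\tau_n\mathfrak a_n(u_n,\zeta)=\tau_nb_n(\zeta)+\tau_n(z_n,\zeta)_\Gamma\qquad\forall\,\zeta\in X_M,$$

$$F(Z)=\tfrac12\sum_n\tau_n\big(|u_n-\bar u_n|^2+\alpha|z_n|^2\big).$$

Each $S_n$ is affine. We take $A_n$ and $B_n$ to be its linear parts, so that $\psi_n$ is constant.

**Theorem 5.1.** *For this problem, the hypotheses of Theorem 4.5(ii) hold with $L$ and $L_F$ depending only on $c_+$, $c_-$, $c_\Gamma$, $T$, $\alpha$, and $F_0$.*

*Proof.* Let $x=A_nw$, $y=B_nv$, and $\tau=\tau_n$. For all $\zeta\in X_M$,

$$\langle x,\zeta\rangle+\tau\mathfrak a_n(x,\zeta)=\langle w,\zeta\rangle,\qquad\langle y,\zeta\rangle+\tau\mathfrak a_n(y,\zeta)=\tau(v,\zeta)_\Gamma.$$

Testing the first equation with $x$ and the second with $y$ gives

$$2\tau c_-|x|_X^2\le|w|^2-|x|^2,\qquad|y|_X\le\frac{c_\Gamma}{c_-}|v|,\qquad|y|^2\le\frac{\tau c_\Gamma^2}{c_-}|v|^2.$$

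Put $\tilde c=c_\Gamma(1+c_+/c_-)$. Testing the second equation with $x$ gives

$$2\langle x,y\rangle\le2\tau\tilde c\,|v||x|_X\le\tau c_-|x|_X^2+\frac{\tau\tilde c^{\,2}}{c_-}|v|^2\le\tfrac12\big(|w|^2-|x|^2\big)+\frac{\tau\tilde c^{\,2}}{c_-}|v|^2.$$

Expanding $|x+y|^2$ now proves (3.1) with the constant $L_0=T(c_\Gamma^2+\tilde c^{\,2})/c_-$. In particular, $|B_n|\le\sqrt{L_0}$.

The function $F$ is a convex quadratic, so $\mathfrak Z_0=\{F\le F_0\}$ is convex. It contains the iterates. We have $K=0$, $E=0$, and

$$q_n=TA_n^*(u_n-\bar u_n),\qquad p_n=TB_n^*(u_n-\bar u_n)+T\alpha z_n.$$

Thus $\|q\|^2\le2TF_0$ on $\mathfrak Z_0$, and conditions 2–4 follow. Finally, (3.4) gives

$$0\le\langle\nabla^2F\,V,V\rangle=T\big(\|w\|^2+\alpha\|V\|^2\big)\le T(L_0+\alpha)\|V\|^2.$$

We may therefore take $L_F=T(L_0+\alpha)$. ∎

### 5.2. Dissipative semilinear equations

Let $\mathcal A_n$ be matrices with $\langle\mathcal A_nu,u\rangle\le0$ for all $u$. No bound on $|\mathcal A_n|$ is assumed. For $\vartheta\in[\frac12,1]$ and $\alpha>0$, consider

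$$\frac{u_n-u_{n-1}}{\tau_n}=\mathcal A_n\big(\vartheta u_n+(1-\vartheta)u_{n-1}\big)+\mathcal N_0(u_{n-1})+\mathcal N_1(u_{n-1})z_n,$$

$$F(Z)=\sum_n\tau_n\Big(j_n(u_{n-1})+\frac\alpha2|z_n|^2\Big).$$

Here $\mathcal N_0$ is vector valued, $\mathcal N_1$ is matrix valued, $j_n\ge0$, and all are continuously differentiable. Suppose that one constant $\kappa$ bounds $|u_0|$, $|\mathcal N_i(0)|$, $|\nabla j_n(0)|$, and the global Lipschitz constants of $\mathcal N_i$, $\mathcal N_i'$, and $\nabla j_n$.

One example is a Galerkin discretization of a Schrödinger equation with bounded control potentials and an absorbing potential. Another is the damped sine-Gordon equation with distributed control, in the energy norm on a bounded domain of dimension at most three. There, the embedding $H_0^1\subset L^4$ makes $\mathcal N_0'$ Lipschitz.

With $W_n=(\mathrm{Id}-\vartheta\tau_n\mathcal A_n)^{-1}$, we use the splitting

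$$A_n=W_n\big(\mathrm{Id}+(1-\vartheta)\tau_n\mathcal A_n\big),\qquad B_n=0,\qquad\psi_n(u,z)=TW_n\big(\mathcal N_0(u)+\mathcal N_1(u)z\big).$$

**Theorem 5.2.** *For this problem, the hypotheses of Theorem 4.5(ii) hold with $L$ and $L_F$ depending only on $\kappa$, $T$, $\alpha$, $F_0$, and $\theta_0$.*

*Proof.* Dissipativity gives $|W_n|\le1$. For $y=W_nx$,

$$|x|^2-|A_nx|^2=-2\tau_n\langle\mathcal A_ny,y\rangle+(2\vartheta-1)\tau_n^2|\mathcal A_ny|^2\ge0,$$

which proves condition 1.

Let $\|Z\|\le R$. The scheme gives $1+|u_n|\le(1+|u_{n-1}|)\big(1+\tau_n\kappa(1+|z_n|)\big)$, and hence

$$1+|u_n|\le(1+\kappa)e^{T\kappa(1+R)},\qquad n=0,\dots,N.$$

Moreover, $|K_n|\le T\kappa(1+|z_n|)$, and both $|E_n|$ and $|q_n|$ are at most $T\kappa(1+|u_{n-1}|)$. This proves condition 2.

For a second control $Y$, put $\rho=\|U(Z)-U(Y)\|_\infty$. Then

$$|K_n(Z)-K_n(Y)|\le T\kappa\big((1+|z_n|)\rho+|z_n-y_n|\big).$$

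The differences of $E_n$ and of $q_n$ are at most $T\kappa\rho$, and $p_n=T\alpha z_n$. Thus Assumption A holds on every ball $\{\|Z\|\le R\}$, with $L$ depending only on $\kappa$, $T$, $\alpha$, and $R$.

The iterates lie in the ball with $R^2=2F_0/(T\alpha)$. On that ball, (2.4) and (4.6) bound $\|\nabla F\|$, and Lemma 4.4(a) then bounds $\|g^{(\ell)}\|$. By (4.10), $\pi^2\le\|g\|\pi+F_0$, so $\|s\|\le\theta_0\pi$ is bounded as well. The trial points therefore lie in a larger ball whose radius depends only on the listed constants. Proposition 4.3(c), applied on that ball, provides $L_F$. ∎

## 6. Worst-case examples

The first example shows that the sketched method of [15] does not satisfy a storage bound like that of Theorem 4.5, even under Assumption A. The second shows that the work bound has optimal order.

### 6.1. A transport problem that forces high rank

Take $M=N$, $m=1$, $h_n=1/N$, and Euclidean inner products. Let $e_1,\dots,e_N$ be the standard basis, put $e_0=e_N$, and let $\Pi$ be the cyclic shift with $\Pi e_{n-1}=e_n$. Set $u_0=e_0$, $\chi=0$, and

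$$c_n=u_n-\Pi u_{n-1}-\frac{\sin z_n}{2N}\,e_n,\qquad f_n=\frac{|u_{n-1}|^2+z_n^2}{2N}.$$

The rank test [15, (4.10)] requires, in particular, that $\|c(\widehat U,Z)\|_2\le\kappa_{\rm grad}\|g_{\rm E}\|_2$. Here $\widehat U$ is the sketched state matrix, $g_{\rm E}$ is the approximate Euclidean gradient, and $\|\cdot\|_2$ is the Euclidean norm. In our weighted inner product, the corresponding gradient is $g=Ng_{\rm E}$.

**Proposition 6.1.** *This problem satisfies Assumption A with $\mathfrak Z_0=\mathfrak Z$ and $L=2$. At any control, a matrix $\widehat U$ of rank at most $N/2$ can pass the rank test only if $\|g\|\ge1/(\sqrt8\,\kappa_{\rm grad})$.*

*Proof.* For every control, $u_n=x_ne_n$ with $x_n\in[\frac12,\frac32]$. With $A_n=\Pi$ and $B_n=0$, we have $K_n=0$, $E_n=\frac12\cos(z_n)e_n$, $q_n=u_{n-1}$, and $p_n=z_n$. Assumption A follows.

All singular values of the state matrix are at least $\frac12$. By the Eckart–Young theorem, $\sum_n|\hat u_n-u_n|^2\ge N/8$, so some column has error at least $8^{-1/2}$. The errors start from zero and satisfy

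$$\hat u_n-u_n=\Pi(\hat u_{n-1}-u_{n-1})+c_n(\hat u_{n-1},\hat u_n,z_n).$$

Hence $\sum_n|c_n|\ge8^{-1/2}$, and $\|c(\widehat U,Z)\|_2\ge(8N)^{-1/2}$. The claim follows because $\|g_{\rm E}\|_2=N^{-1/2}\|g\|$. ∎

To certify a gradient below this fixed threshold, the sketch must have rank greater than $N/2$. It then occupies more than $N^2=MN$ numbers. On the same problem, Algorithm 4.3 uses ten state vectors and $O(N\log\log N)$ numbers in all.

### 6.2. A lower bound on the work

We use the hard function of Carmon, Duchi, Hinder, and Sidford [6, section 4]. For every integer $d\ge1$, they construct a smooth function $\bar f:\mathbb R^d\to\mathbb R$ with the following properties:

- $\bar f(0)-\inf\bar f\le12d$, and $\nabla\bar f$ is Lipschitz with an absolute constant $\bar L\ge1$;
- $|\nabla\bar f(x)|>1$ whenever $x_d=0$;
- if $x_i=\dots=x_d=0$, then $\partial_j\bar f(x)=0$ for all $j>i$.

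The following result applies their resisting-oracle argument separately at each time step.

**Proposition 6.2.** *Let $D\ge48\varepsilon^2>0$ and $N\ge1$. Consider any deterministic algorithm, with unlimited memory, that accesses the problem only through time-step operations. There is a problem with $N$ time steps, $m=O(D\varepsilon^{-2})$, $\chi=0$, and $F(0)-\inf F\le D$, satisfying Assumption A on $\mathfrak Z$ with $L=\bar L$, on which the algorithm needs at least $D\varepsilon^{-2}/192$ sweeps to output a control with $\|\nabla F(Z)\|\le\varepsilon$.*

*Proof.* Let $d=\lfloor D/(48\varepsilon^2)\rfloor$, $m=2d$, and $h_n=1/N$, with Euclidean inner products. Take $A_n$, $B_n$, and $\psi_n$ to be zero, and let

$$\varphi_n(u,z)=4\varepsilon^2\bar f\big(Q_n^\top z/(2\varepsilon)\big),$$

where $Q_n\in\mathbb R^{m\times d}$ has orthonormal columns. For any such matrices, Assumption A holds with $L=\bar L$, and $F(0)-\inf F\le48\varepsilon^2d\le D$.

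We choose the columns as the algorithm runs. At the $i$th query to $\varphi_n$ or $\nabla\varphi_n$, for $i\le d$, choose column $i$ of $Q_n$ orthogonal to its earlier columns and to the $i$ points queried so far at stage $n$. This is possible because $m=2d$. All later columns will also be orthogonal to these points. For the current query $z$, coordinates $i,\dots,d$ of $Q_n^\top z$ therefore vanish. By the third property of $\bar f$, the answer depends only on columns $1,\dots,i$, so all answers are consistent with the final matrices.

Suppose the algorithm outputs $Z$ after fewer than $Nd/2$ queries. Then more than $N/2$ stages have received fewer than $d$ queries. At each such stage, complete $Q_n$ with columns orthogonal to all its query points and to $z_n$. The last coordinate of $Q_n^\top z_n$ is then zero, so $|\nabla F(Z)_n|>2\varepsilon$. It follows that $\|\nabla F(Z)\|^2>2\varepsilon^2$. Hence at least $d/2\ge D\varepsilon^{-2}/192$ sweeps are necessary. ∎

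For fixed $D>0$ and $\varepsilon\to0$, this matches the bound of Theorem 4.5(ii) up to a constant factor, uniformly in $N$.
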